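# SHANNON CAPACITY AND DEFICIENCY OF REPEATED QUANTUM EXPERIMENTS WITH A FINITE PARAMETER SET

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider $n$ distinct positive definite density matrices of finite size, and let $k$ copies of the unknown one be measured jointly. For a class of concave functionals containing the entropy and the Bayes risk we determine, up to a factor $1+o(1)$, how much information the best measurement leaves missing. We do the same for Holevo's quantity. Let $q$ be the largest pairwise Chernoff coefficient. The deficiency and the gap between $\log n$ and the Holevo capacity are always of order $k^{-1/2}q^k$. The gap for the Shannon capacity, i.e. the maximal accessible information, has this order if all pairs attaining $q$ commute. Otherwise its order is $k^{1/2}q^k$.

## 1 Introduction

J. Krob and H. v. Weizsäcker [10] proved that the Shannon capacity, the deficiency and many other information functionals approach complete information at a common exponential rate, which is set by the worst pair of parameters. At the end of their paper they ask whether capacity and deficiency remain close on a finer scale. We answer this for product experiments given by strictly positive probabilities on a finite set and, more generally, by positive definite density matrices of finite size. In the second setting the Shannon capacity involves a maximization over all measurements. No general formula for this maximum is known, even for two mixed states (see [6] for bounds).

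The answer depends on commutativity. Suppose for simplicity that there is a single worst pair $\rho,\sigma$, and let $t$ minimize $\operatorname{tr}\rho^t\sigma^{1-t}$, with minimal value $q$. For a strictly positive prior, divide the least equivocation attainable from $k$ copies by the least error probability. If $\rho$ and $\sigma$ commute and satisfy a nonlattice condition, the ratio tends to $\pi/\sin\pi t$. If they do not commute, it grows like $\kappa k$, where

$$\kappa=-\log q-D\big(q^{-1}\rho^{t/2}\sigma^{1-t}\rho^{t/2}\,\big\|\,\rho\big)>0$$

and $D$ is the relative entropy. With Holevo's quantity in place of Shannon's, the nonlattice limit is $\pi/\sin\pi t$ in both cases.

The main theorem allows any configuration of worst pairs. It covers the concave functionals of Definition 2.2, which behave like $z(\log 1/z)^\beta$ near the extreme points of the simplex. The contributions of the worst pairs add up. That of a commuting pair depends on the functional along a whole edge of the simplex, and that of a noncommuting pair only on its behaviour at the two endpoints.

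Classical exponential rates go back to H. Chernoff [5] and E. Torgersen [15]; see also [9], [13]. Classical prefactors come from the method of Bahadur and Rao [3], and the constant $\pi$ appears for Gaussian signals in [1]. The quantum error exponent is due to [2] and [12] for two states and to K. Li [11] for several. H.-C. Cheng and P.-C. Liu [4] recently determined the error probability up to constant factors under a nonlattice condition. The harmonic mean which appears below occurs in their bounds for two states. For the Shannon and Holevo capacities of noncommuting mixed states we know of no earlier asymptotic formula beyond the exponent.

We borrow several ideas. Trimming eigenspaces and orthogonalizing them in the order of their eigenvalues is Li's method [11]. The optimal division of a small overlap between two errors goes back to A. S. Holevo's study of almost orthogonal pure states [8]. Our lower bound refines the argument of [12], and the traces in Lemma 3.2 are those studied in [16]. The main new ingredient is that the relevant squared cosines of the angles between eigenspaces concentrate at $e^{-\kappa k}$. This limits how confident any good measurement can be when it errs, and the limit can be attained.

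Section 2 defines the functionals. Section 3 treats pairs of states. Section 4 reduces the experiment to almost orthogonal subspaces and constructs the measurements. The main results are in Section 5.

**Notations.** Throughout, $\mathcal E=\{\rho_1,\dots,\rho_n\}$, $n\ge2$, consists of pairwise distinct positive definite density matrices on $\mathbb C^d$, and $\mathcal E^k=\{\rho_1^{\otimes k},\dots,\rho_n^{\otimes k}\}$. The simplex $Prob_n$ has extreme points $e_i$ and centre $\lambda_{unif}$. For vectors, $|p|=\sum|p_i|$. For operators, $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_2$ are the operator, trace and Hilbert–Schmidt norms. The symbol $\sim$ means that the ratio tends to 1.

For $i\ne j$ the function $t\mapsto\operatorname{tr}\rho_i^t\rho_j^{1-t}$ is strictly convex and equals 1 at $t=0,1$. It has its minimum $q_{ij}<1$ at a point $t=t_{ij}\in(0,1)$. Put $q=\max q_{ij}$ and call $\{i,j\}$ a *worst pair* if $q_{ij}=q$. Let $\mathcal C$ and $\mathcal N$ be the sets of commuting and of noncommuting worst pairs.

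A quantity is *small* if it is $O(e^{-ck})$ for some $c>0$, and *negligible* if it is $q^k$ times a small quantity. Neither property is affected by a polynomial factor $\mathrm{poly}(k)$. Constants never depend on $k$ or on a measurement.

For a strictly positive prior $\lambda$ we write $A_i=\lambda_i\rho_i^{\otimes k}=\sum_x xP^i_x$ for the spectral decomposition. There are at most $(k+1)^d$ distinct eigenvalues $x$, all in $[e^{-Ck},1]$. With $t=t_{ij}$,

$$\sum_{x,y}\min(x,y)\operatorname{tr}P^i_xP^j_y\le\sum_{x,y}x^ty^{1-t}\operatorname{tr}P^i_xP^j_y=\lambda_i^t\lambda_j^{1-t}q_{ij}^k. \tag{1}$$

Since $0<t<1$, the terms on the left with $|\log(x/y)|>\varepsilon k$ have a negligible sum for each fixed $\varepsilon>0$.

## 2 f-Similarities of quantum experiments

A function $f$ on $Prob_n$ has the homogeneous extension $\overline f(p)=|p|f(p/|p|)$ to $\mathbb R^n_+$, with $\overline f(0)=0$. A *measurement* is a finite family of operators $T_m\ge0$ with sum 1.

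**Definition 2.1** *For positive semidefinite operators $B=(B_1,\dots,B_n)$ let*

$$H_f(B)=\inf_{(T_m)}\sum_m\overline f(\operatorname{tr}B_1T_m,\dots,\operatorname{tr}B_nT_m).$$

*The* **$f$-similarity** *of $\mathcal E^k$ is $H_f(\mathcal E^k,\lambda)=H_f(A_1,\dots,A_n)$.*

This is the least expected posterior value of $f$. For diagonal matrices and concave $f$ the coordinate measurement is optimal, and one recovers the definition in [10].

**Definition 2.2** *A concave function $f:Prob_n\to\mathbb R_+$ is* **regular** *of order $\beta\ge0$ with slopes $L_{ij}>0$ if it vanishes only at the extreme points, is Hölder continuous with every exponent less than 1, and satisfies for each $j$*

$$f(z)\sim\sum_{i\ne j}L_{ij}\,\psi(z_i)\quad(z\to e_j),\qquad\text{where }\psi(r)=r\big(\log\tfrac1r\big)^\beta,\ \psi(0)=0 .$$

**Example 2.3** The entropy $h(z)=-\sum z_i\log z_i$ is regular of order 1 with slopes 1. The number $h(\lambda)-H_h(\mathcal E,\lambda)$ is the accessible information. Its supremum over $\lambda$ is the **Shannon capacity** $C_h(\mathcal E)$.

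**Example 2.4** The function $b(z)=1-\max z_i$ is regular of order 0 with slopes 1, and $H_b$ is the least error probability. By the minimax theorem the **deficiency** to complete information is

$$\delta(\mathcal E)=\inf_{(T_1,\dots,T_n)}\max_i\big|(\operatorname{tr}\rho_iT_m)_m-e_i\big|=2\sup_\lambda H_b(\mathcal E,\lambda).$$

**Example 2.5** Consider a decision problem with finitely many actions in which each parameter $j$ has a unique best action $a_j$, these being distinct. If $R(i,a)$ is the regret, then $f(z)=\min_a\sum z_iR(i,a)$ is regular of order 0 with $L_{ij}=R(i,a_j)$, and $H_f$ is the least Bayes regret.

**Definition 2.6** *With $S(B)=-\operatorname{tr}B\log B$ put*

$$H_\chi(\mathcal E^k,\lambda)=\sum_iS(A_i)-S\Big(\sum_iA_i\Big).$$

*The* **Holevo capacity** *is $C_\chi(\mathcal E^k)=\sup_\lambda\,(h(\lambda)-H_\chi(\mathcal E^k,\lambda))$.*

Holevo's bound [7] says that $H_\chi\le H_h$.

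**Lemma 2.7** *Let $f$ be regular.*

*a) $\overline f$ is superadditive and monotone, and $f\ge c\,b$ for some $c>0$.*

*b) Let $p(m),p'(m)\in\mathbb R^n_+$ be finite families, depending on $k$, of bounded total mass. If $\sum_m|p(m)-p'(m)|$ is negligible, then so is $\sum_m|\overline f(p(m))-\overline f(p'(m))|$. In particular $H_f(A)-H_f(B)$ is negligible if all $\|A_i-B_i\|_1$ are.*

Proof: a) A concave homogeneous function is superadditive, and hence monotone if it is nonnegative. The last claim follows from Definition 2.2 near the extreme points and from compactness elsewhere (cf. [10], Proposition 3.1).

b) Hölder continuity gives $|\overline f(p)-\overline f(p')|\le C_\varepsilon|p-p'|^{1-\varepsilon}(|p|+|p'|)^\varepsilon$. Sum over $m$, apply Hölder's inequality and take $\varepsilon$ sufficiently close to 0. *q.e.d.*

## 3 Some properties of pairs of states

Fix $i\neq j$ and $t=t_{ij}$. Call a continuous, positively homogeneous function $g$ on $(0,\infty)^2$ *admissible* if

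$$0<g(x,y)\le C\min(x,y)\,(1+|\log(x/y)|)^C$$

for some $C$. At the eigenvalues of the $A_i$ we then have $g\le\mathrm{poly}(k)\min(x,y)$. Our results are expressed through the sums

$$M^{ij}_k(g)=\sum_{x,y}g(x,y)\operatorname{tr}P^i_xP^j_y ,$$

which are similarities of the classical pair of distributions introduced in [12].

Let $r,r'$ run through the eigenvalues of $\rho_i,\rho_j$, with spectral projections $Q,Q'$. Let $\xi$ take the value $\log(r/r')$ with probability $r^tr'^{\,1-t}\operatorname{tr}(QQ')/q_{ij}$. By the choice of $t$ it has mean 0, and its variance $v_{ij}$ is positive. The pair is *lattice* if $\xi$ lives on a coset $a+\Delta\mathbb Z$, in which case we take $\Delta$ maximal.

**Lemma 3.1** *Let $g$ be admissible and $G(u)=e^{-tu}g(e^u,1)$. Then*

$$M^{ij}_k(g)\sim\frac{\lambda_i^t\lambda_j^{1-t}\,q_{ij}^k}{\sqrt{2\pi v_{ij}k}}\;I_k(g).$$

*Here $I_k(g)=\int_{\mathbb R}G(u)\,du$ for a nonlattice pair, and $I_k(g)=\Delta\sum_{m\in\mathbb Z}G(ka+\log\frac{\lambda_i}{\lambda_j}+m\Delta)$ for a lattice pair. In both cases $I_k(g)$ stays between two positive constants.*

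Proof: If $\xi_1,\dots,\xi_k$ are independent copies of $\xi$, then

$$M^{ij}_k(g)=\lambda_i^t\lambda_j^{1-t}q_{ij}^k\;E\,G\big(\xi_1+\dots+\xi_k+\log\tfrac{\lambda_i}{\lambda_j}\big).$$

The local limit theorem (see [14]) states that

$$\sqrt{2\pi v_{ij}k}\;P\{u\le\xi_1+\dots+\xi_k<u+\Delta\}-\Delta\, e^{-u^2/2v_{ij}k}\to0$$

uniformly in $u$. Here $\Delta>0$ is arbitrary in the nonlattice case and is the span in the lattice case. Since $G$ is continuous, positive and exponentially decreasing at $\pm\infty$, the assertion follows by summing over intervals. *q.e.d.*

Define $\omega=\rho_i^{t/2}\rho_j^{1-t}\rho_i^{t/2}/q_{ij}$ and

$$\kappa_{ij}=-\log q_{ij}-\operatorname{tr}\omega(\log\omega-\log\rho_i),\qquad q_{ij}(s)=\operatorname{tr}\big(\rho_i^{t/2s}\rho_j^{(1-t)/s}\rho_i^{t/2s}\big)^s\quad(s>0).$$

**Lemma 3.2** *Let $\Pi_x\le P^i_x$ and $\Pi'_y\le P^j_y$ be projections. For each $(x,y)$ let $\mu$ run through the nonzero eigenvalues of $\Pi_x\Pi'_y\Pi_x$, with multiplicities.*

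*a) For all $x,y$ and $s>0$ we have $x^ty^{1-t}\sum_\mu\mu^s\le q_{ij}(s)^k$.*

*b) For $\varepsilon>0$, the terms of $\sum_{x,y,\mu}x^ty^{1-t}\mu$ with $|\log\mu+\kappa_{ij}k|>\varepsilon k$ add up to $q_{ij}^k$ times a small quantity.*

*c) $\kappa_{ij}=\kappa_{ji}<-\log q_{ij}$. If $\rho_i,\rho_j$ commute, then $q_{ij}(2)=q_{ij}$ and $\kappa_{ij}=0$. Otherwise $q_{ij}(2)<q_{ij}$ and $\kappa_{ij}>0$.*

Proof: a) We have $\Pi_xA_i^{t/2s}A_j^{(1-t)/2s}\Pi'_y=x^{t/2s}y^{(1-t)/2s}\,\Pi_x\Pi'_y$. Multiplication by projections does not increase singular values. Now sum their $2s$-th powers.

b) Let $F(s)$ be the matrix in brackets in the definition of $q_{ij}(s)$. Then

$$q_{ij}'(1)=\operatorname{tr}F(1)\log F(1)+\operatorname{tr}F'(1).$$

The minimality of $t$ gives $\operatorname{tr}\rho_i^t(\log\rho_i)\rho_j^{1-t}=\operatorname{tr}\rho_i^t\rho_j^{1-t}\log\rho_j$. Hence $\operatorname{tr}F'(1)=-q_{ij}\operatorname{tr}\omega\log\rho_i$, and

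$$\log q_{ij}(s)=\log q_{ij}-\kappa_{ij}(s-1)+o(s-1). \tag{2}$$

If $\mu>e^{-(\kappa_{ij}-\varepsilon)k}$, use $\mu\le\mu^se^{(s-1)(\kappa_{ij}-\varepsilon)k}$ with $s>1$. If $\mu<e^{-(\kappa_{ij}+\varepsilon)k}$, use $\mu\le\mu^se^{(s-1)(\kappa_{ij}+\varepsilon)k}$ with $s<1$. For $s$ close to 1, a) and (2) give the claim.

c) Symmetry follows from $q_{ij}(s)=q_{ji}(s)$ and (2). The upper bound holds because $\omega=\rho_i$ would force $\rho_i=\rho_j$. For commuting states $q_{ij}(s)$ is constant. Otherwise put $X=\rho_i^{t/2}$ and $Y=\rho_j^{(1-t)/2}$. Then

$$q_{ij}-q_{ij}(2)=\operatorname{tr}X^2Y^2-\operatorname{tr}XYXY=\tfrac12\|XY-YX\|_2^2>0 .$$

Apply a) and b) to the full spectral projections. Together with (1) they give

$$c\,q_{ij}^ke^{-(\kappa_{ij}+\varepsilon)k}\le\sum x^ty^{1-t}\mu^2\le\mathrm{poly}(k)\,q_{ij}(2)^k .$$

Thus $\kappa_{ij}\ge\log(q_{ij}/q_{ij}(2))>0$. *q.e.d.*

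**Lemma 3.3** *If the three pairs formed from $i,j,l$ belong to $\mathcal C$, then there is $\tilde q<q$ with $\min(x,y,y')\operatorname{tr}P^i_xP^j_yP^l_{y'}\le\tilde q^{\,k}$ for all eigenvalues $x,y,y'$.*

Proof: The left side is at most $\Phi(s)^k$ for each $s\in Prob_3$, where $\Phi(s)=\operatorname{tr}\rho_i^{s_1}\rho_j^{s_2}\rho_l^{s_3}$. The convex function $\Phi$ takes the value $q$ at an inner point of each edge. If its minimum were $q$, it would be constant on the triangle spanned by these three points. Being analytic, it would then be constant on $Prob_3$, contrary to $\Phi(e_1)=1$. *q.e.d.*

## 4 Reduction to almost orthogonal subspaces

We replace the eigenspaces by subspaces $V_\alpha$, called *cells*, with projections $\Pi_\alpha$ and weights $w_\alpha\in\mathbb R^n_+$. A cell may be the zero space. There are two kinds.

- For each eigenvalue $x$ of each $A_i$ there is one *private* cell $\alpha=(i,x)$, with $\Pi_{ix}\le P^i_x$ and $w_\alpha=xe_i$.
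- A *shared* cell belongs to a pair $\{i,j\}\in\mathcal C$ and to eigenvalues $x,y$. It has $\Pi_\alpha\le P^i_xP^j_y$ and $w_\alpha=xe_i+ye_j$.

Two private cells $(i,x)$, $(j,y)$ with $\{i,j\}\in\mathcal N$ are called *linked*. No other cells are linked.

**Proposition 4.1** *There are $\mathrm{poly}(k)$ cells with the following properties.*

*a) $\max_{\alpha\ne\alpha'}\|\Pi_\alpha\Pi_{\alpha'}\|$ is small.*

*b) For $B_i=\sum_\alpha w_\alpha(i)\Pi_\alpha$ the norm $\|A_i-B_i\|_1$ is negligible.*

*c) The sum $\sum_{\alpha\ne\alpha'}\min(|w_\alpha|,|w_{\alpha'}|)\operatorname{tr}\Pi_\alpha\Pi_{\alpha'}$ is $O(q^k)$, and the part coming from unlinked pairs is negligible.*

*d) Let $g$ be admissible. Up to a negligible error, $M^{ij}_k(g)$ equals $\sum_{x,y} g(x,y)\operatorname{tr}\Pi_{ix}\Pi_{jy}$ if $\{i,j\}\in\mathcal N$. If $\{i,j\}\in\mathcal C$, it equals $\sum g(x,y)\dim V_\alpha$ up to such an error, the sum being over the shared cells of the pair.*

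Proof: Choose $\tilde q<q$ which serves in Lemma 3.3 for all triples and satisfies $q_{ij}(2)\le\tilde q$ for all $\{i,j\}\notin\mathcal C$. This is possible by Lemma 3.2 c). Fix $\gamma>0$ with $e^{9\gamma}\tilde q<q$ and put $\eta=e^{-4\gamma k}$.

*Preliminary cells.* For $\{i,j\}\in\mathcal C$ and $|\log(x/y)|\le\gamma k$ take the range of $P^i_xP^j_y$ as a shared cell. Let the private cell $(i,x)$ consist of those vectors in the range of $P^i_x$ which are annihilated by all $P^j_y$ with $\{i,j\}\in\mathcal C$ and $y\ge e^{-\gamma k}x$. In every cell $|w_\alpha|$ is at most $2e^{\gamma k}$ times any nonzero entry of $w_\alpha$. So by (1)

$$\sum_{\alpha\text{ shared}}|w_\alpha|\dim V_\alpha=O(e^{\gamma k}q^k). \tag{3}$$

We claim that for $\alpha\ne\alpha'$

$$\min(|w_\alpha|,|w_{\alpha'}|)\operatorname{tr}(\Pi_\alpha\Pi_{\alpha'}\Pi_\alpha)^2\le2e^{\gamma k}\tilde q^{\,k}. \tag{4}$$

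Let $I,I'$ be the supports of the two weights. If there are distinct $i\in I$, $j\in I'$ with $\{i,j\}\notin\mathcal C$, apply Lemma 3.2 a) with $s=2$. Otherwise all pairs in $I\cup I'$ belong to $\mathcal C$. If $I\cup I'$ has at most two elements, the cells are orthogonal by construction. If it contains three indices $i,j,l$, then

$$\operatorname{tr}(\Pi_\alpha\Pi_{\alpha'}\Pi_\alpha)^2\le\operatorname{tr}\Pi_\alpha\Pi_{\alpha'}\le\operatorname{tr}P^i_xP^j_yP^l_{y'},$$

where $x,y,y'$ are nonzero entries of the two weights, and Lemma 3.3 applies. This proves (4).

*Trimming.* For each pair of cells let $\alpha$ be one with the smaller value of $|w|$, and mark in $V_\alpha$ the eigenvectors of $\Pi_\alpha\Pi_{\alpha'}\Pi_\alpha$ with eigenvalue greater than $\eta$. Then replace each cell by the orthogonal complement, within that cell, of all its marked vectors. The new cells satisfy $\|\Pi_\alpha\Pi_{\alpha'}\|^2\le\eta$, which is a). By (4) the lost dimensions, counted with the weights $|w_\alpha|$, add up to at most $\mathrm{poly}(k)\eta^{-2}e^{\gamma k}\tilde q^{\,k}$. This is negligible.

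b) The range of $P^i_x$ is spanned by the preliminary cells with $w_\alpha(i)=x$ and by the ranges of $P^i_xP^j_y$ with $\{i,j\}\in\mathcal C$, $y>e^{\gamma k}x$. By the remark after (1) and the trimming estimate, the final cells with $w_\alpha(i)=x$ therefore span a subspace of codimension $r_x$, where $\sum_x xr_x$ is negligible.

Among these cells the private one is orthogonal to the shared ones. The sum of the shared projections has the same nonzero eigenvalues as their Gram operator, and these lie within $\mathrm{poly}(k)\sqrt\eta$ of 1. Replacing this sum by the projection onto its range, for every $x$, changes $B_i$ by at most $\mathrm{poly}(k)\sqrt\eta\,e^{\gamma k}q^k$ in trace norm, by (3). This is negligible too.

c) If $\alpha$ is shared, use $\operatorname{tr}\Pi_\alpha\Pi_{\alpha'}\le\eta\dim V_\alpha$ and (3). Private cells are orthogonal if their indices agree or form a pair in $\mathcal C$. For all other private cells use (1).

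d) For $\{i,j\}\in\mathcal C$ this follows from the remark after (1) and the trimming estimate. Let $\{i,j\}\in\mathcal N$. We have

$$0\le\operatorname{tr}P^i_xP^j_y-\operatorname{tr}\Pi_{ix}\Pi_{jy}\le\operatorname{tr}(P^i_x-\Pi_{ix})P^j_y+\operatorname{tr}P^i_x(P^j_y-\Pi_{jy}).$$

Since $\mu\le\eta+\mu^2/\eta$, the first term on the right is at most

$$\eta\operatorname{tr}(P^i_x-\Pi_{ix})+\eta^{-1}\operatorname{tr}(P^i_xP^j_yP^i_x)^2 .$$

By b) and (3), $\sum_xx\operatorname{tr}(P^i_x-\Pi_{ix})=O(e^{\gamma k}q^k)$. Multiplying by $g(x,y)$ and summing, we get the negligible bound $\mathrm{poly}(k)(\eta e^{\gamma k}q^k+\eta^{-1}\tilde q^{\,k})$. The second term is symmetric. *q.e.d.*

Let $\mathcal K=\bigoplus V_\alpha$ be the external orthogonal sum of the cells. Write $J_\alpha:V_\alpha\to\mathcal K$ and $\iota_\alpha:V_\alpha\to(\mathbb C^d)^{\otimes k}$ for the inclusions. The Gram operator $(\iota_\alpha^*\iota_{\alpha'})$ on $\mathcal K$ has the form $1+K$. The diagonal blocks of $K$ vanish, $\|K\|$ is small, and $\|K_{\alpha\alpha'}\|_2^2=\operatorname{tr}\Pi_\alpha\Pi_{\alpha'}$ for $\alpha\neq\alpha'$.

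The next result says that a single measurement can divide all the overlaps in prescribed proportions.

**Proposition 4.2** *For $\alpha\ne\alpha'$ let $\tau_{\alpha\alpha'}\ge0$ satisfy $\tau_{\alpha\alpha'}+\tau_{\alpha'\alpha}=1$ and $\tau_{\alpha\alpha'}\le C|w_\alpha|/|w_{\alpha'}|$. Let $\mathcal U_\alpha$ be any orthonormal basis of $V_\alpha$. Then for regular $f$, up to a negligible error,*

$$H_f(B)\le\sum_\alpha\sum_{u\in\mathcal U_\alpha}\overline f\Big(w_\alpha+\sum_{\alpha'\text{ linked to }\alpha}\tau_{\alpha\alpha'}^2\langle u,\Pi_{\alpha'}u\rangle\,w_{\alpha'}\Big).$$

Proof: Order the cells by decreasing $|w_\alpha|$. Let $K_\alpha:V_\alpha\to\mathcal K$ be the part of the $\alpha$-th block column of $K$ above the diagonal. By Proposition 4.1 c),

$$\sum_\alpha|w_\alpha|\,\|K_\alpha\|_2^2=O(q^k).$$

Take the Cholesky factorization $1+K=W^*W$, where $W$ is block upper triangular with positive diagonal blocks. Let $W_<$ be its corner formed by the cells before $\alpha$. Since $W_<^*W_<$ is a corner of $1+K$, we have $\|W_<^{-1}\|\le2$ for large $k$. The $\alpha$-th column of $W$ consists of $Y_\alpha=(W_<^*)^{-1}K_\alpha$ above the diagonal and of $(1-Y_\alpha^*Y_\alpha)^{1/2}$ on it. Summing over the columns shows that $\|W-1\|$ is small. The same formulas then show that $\|WJ_\alpha-J_\alpha-K_\alpha\|_2$ is at most a small multiple of $\|K_\alpha\|_2$.

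Define a skew-adjoint $\Theta$ with zero diagonal blocks by

$$\Theta_{\alpha\alpha'}=-\tau_{\alpha'\alpha}K_{\alpha\alpha'},\qquad\Theta_{\alpha'\alpha}=\tau_{\alpha'\alpha}K_{\alpha'\alpha}\qquad(\alpha<\alpha').$$

Its norm is small. The bound on $\tau$ and Proposition 4.1 c) give $\sum|w_\alpha|\|\Theta J_\alpha\|_2^2=O(q^k)$.

The families $\iota_\alpha$ and $e^\Theta WJ_\alpha$ have the same invertible Gram operator. So $U\iota_\alpha=e^\Theta WJ_\alpha$ defines a unitary map from the span of the cells onto $\mathcal K$. Put

$$\begin{aligned}R_\alpha&=U\iota_\alpha-J_\alpha-K_\alpha-\Theta J_\alpha\\&=(e^\Theta-1-\Theta)J_\alpha+(e^\Theta-1)(W-1)J_\alpha+(WJ_\alpha-J_\alpha-K_\alpha).\end{aligned}$$

The norm $\|R_\alpha\|_2$ is at most a small multiple of $\|\Theta J_\alpha\|_2+\|K_\alpha\|_2$. Hence $\sum|w_\alpha|\|R_\alpha\|_2^2$ is negligible. By construction

$$J_\alpha^*U\iota_{\alpha'}=\tau_{\alpha\alpha'}K_{\alpha\alpha'}+J_\alpha^*R_{\alpha'}\qquad(\alpha\ne\alpha'). \tag{5}$$

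Measure in the basis $U^*J_\alpha u$, $u\in\mathcal U_\alpha$. The orthogonal complement of the span is one more outcome, on which all $B_i$ vanish. The outcome $u\in\mathcal U_\alpha$ has the vector of masses

$$\sum_{\alpha'}\|(J_\alpha^*U\iota_{\alpha'})^*u\|^2\,w_{\alpha'}.$$

The coefficient for $\alpha'=\alpha$ is at most 1, and by monotonicity of $\overline f$ we may replace it by 1. Replace the other coefficients by $\tau_{\alpha\alpha'}^2\langle u,\Pi_{\alpha'}u\rangle$. Since $\sum|w_{\alpha'}|\tau_{\alpha\alpha'}^2\|K_{\alpha\alpha'}\|_2^2=O(q^k)$, equation (5) and the Cauchy–Schwarz inequality show that the total change of the mass vectors is negligible. The unlinked terms have negligible total mass by Proposition 4.1 c). Lemma 2.7 b) completes the proof. *q.e.d.*

## 5 Comparing exact asymptotics

For regular $f$ define the admissible functions

$$f_{ij}(x,y)=\overline f(xe_i+ye_j),\qquad g_{ij}(x,y)=\frac{L_{ij}x\cdot L_{ji}y}{L_{ij}x+L_{ji}y}.$$

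Every term in the following main result is evaluated by Lemma 3.1.

**Theorem 5.1** *Let $\mathcal E$ consist of distinct positive definite density matrices on $\mathbb C^d$, let $\lambda$ be strictly positive, and let $f$ be regular of order $\beta$. Then, as $k\to\infty$,*

$$H_f(\mathcal E^k,\lambda)\sim\sum_{\{i,j\}\in\mathcal C}M^{ij}_k(f_{ij})+\sum_{\{i,j\}\in\mathcal N}(\kappa_{ij}k)^\beta\,M^{ij}_k(g_{ij}). \tag{6}$$

Proof: By Lemma 3.1 the right side is at least $ck^{-1/2}q^k$, so negligible errors can be ignored. By Lemma 2.7 and Proposition 4.1 b) it is enough to study $H_f(B)$. Fix $\varepsilon>0$ with $3\varepsilon<\kappa_{ij}$ for all pairs in $\mathcal N$.

*Upper bound.* We apply Proposition 4.2. For linked cells $\alpha=(j,y)$, $\alpha'=(i,x)$ put

$$\tau_{\alpha\alpha'}=\frac{L_{ji}y}{L_{ij}x+L_{ji}y},$$

and for unlinked cells put $\tau_{\alpha\alpha'}=|w_\alpha|/(|w_\alpha|+|w_{\alpha'}|)$. By Proposition 4.1 d) the shared cells contribute the first sum in (6).

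A basis vector $u$ of a private cell $\alpha=(j,y)$ contributes $y\overline f(e_j+\sum_ir_i(u)e_i)$. Here $i$ runs through the indices with $\{i,j\}\in\mathcal N$, and

$$r_i(u)=\sum_x\frac xy\,\tau^2_{\alpha,(i,x)}\langle u,\Pi_{ix}u\rangle .$$

Since $x\tau^2_{\alpha,(i,x)}\le C\min(x,y)$, the $r_i(u)$ are uniformly small. The contribution of $u$ is therefore at most

$$(1+o(1))\sum_iL_{ij}\,y\,\psi(r_i(u)). \tag{7}$$

We now choose the bases. Let $F_{\alpha i}\subset V_\alpha$ be spanned by the eigenvectors with eigenvalue at least $e^{-(\kappa_{ij}+\varepsilon)k}$ of the operators $\Pi_\alpha\Pi_{ix}\Pi_\alpha$ with $x\ge e^{-\varepsilon k}y$. By (1),

$$\sum_yy\dim F_{(j,y)i}\le e^{(\kappa_{ij}+2\varepsilon)k}q^k. \tag{8}$$

Let $\tilde F_{\alpha i}$ be the sum of the spaces $F_{\alpha l}$ with $\kappa_{lj}\le\kappa_{ij}$. These spaces satisfy (8) with an extra factor $n$, and for fixed $\alpha$ they form a chain. Choose $\mathcal U_\alpha$ so that each of them is spanned by basis vectors.

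Fix $i,j$ and sum $y\psi(r_i(u))$ over $y$ and $u$. For $0\le r\le1$ and $0<\theta<e^{-\beta}$ we have

$$\psi(r)\le r(\log1/\theta)^\beta+\psi(\theta).$$

For $u\in\tilde F_{\alpha i}$ take $\theta=e^{-(\kappa_{ij}+3\varepsilon)k}$. The terms $y\psi(\theta)$ then have a negligible sum by (8).

For the remaining $u$, which are orthogonal to $F_{\alpha i}$, take $\theta=q^{2k}$. The terms $y\psi(\theta)$ again have a negligible sum. So do the terms $yr_i(u)$: use Lemma 3.2 b) for $x\ge e^{-\varepsilon k}y$, and the remark after (1) for the other $x$.

Thus, up to a negligible error,

$$\sum_{y,u}L_{ij}\,y\,\psi(r_i(u))\le((\kappa_{ij}+3\varepsilon)k)^\beta\sum_{x,y}L_{ij}\,x\,\tau^2_{(j,y),(i,x)}\operatorname{tr}\Pi_{ix}\Pi_{jy}.$$

Add the same inequality with $i$ and $j$ exchanged, and note that

$$L_{ij}\,x\,\tau^2_{(j,y),(i,x)}+L_{ji}\,y\,\tau^2_{(i,x),(j,y)}=g_{ij}(x,y).$$

In view of (7) this is the upper bound in (6), with $\kappa_{ij}+3\varepsilon$ in place of $\kappa_{ij}$.

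*Lower bound.* Let $(T_m)$ be any measurement. Put $B_i^0=\sum_xx\Pi_{ix}$ and $p_i(m)=\operatorname{tr}B^0_iT_m$. By superadditivity the sum in Definition 2.1 is at least

$$\sum_{\alpha\text{ shared}}\overline f(w_\alpha)\dim V_\alpha+\sum_m\overline f(p(m)).$$

The first term gives the first sum in (6). It remains to bound $H=\sum_m\overline f(p(m))$ from below when $\mathcal N\ne\emptyset$. We may assume $H\le k^\beta q^k$, since otherwise the desired bound holds for large $k$. By Lemma 2.7 a),

$$e:=\sum_m\overline b(p(m))\le Ck^\beta q^k. \tag{9}$$

For $\{i,j\}\in\mathcal N$ let $\theta_{ij}=e^{-(\kappa_{ij}-3\varepsilon)k}$, and let $\theta$ be the largest of these small numbers. Define

$$\Omega_{ij}=\{m:\ p(m)\ne0,\ \ p_i(m)\le\theta_{ij}|p(m)|,\ \ p_j(m)\ge(1-\theta)|p(m)|\}$$

and $T_{ij}=\sum_{m\in\Omega_{ij}}T_m$. On $\Omega_{ij}$ the posterior is close to $e_j$ and its $i$-th entry is at most $\theta_{ij}$. Definition 2.2 therefore gives

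$$H\ge(1-o(1))\sum_{\{i,j\}\in\mathcal N}((\kappa_{ij}-3\varepsilon)k)^\beta\big(L_{ij}\operatorname{tr}B^0_iT_{ij}+L_{ji}\operatorname{tr}B^0_jT_{ji}\big). \tag{10}$$

We show that these confident outcomes alone already carry the full weighted error. Fix a pair in $\mathcal N$ and put $X=(L_{ij}B_i^0)^{1/2}$, $Y=(L_{ji}B^0_j)^{1/2}$,

$$Z=\sum_{x,y}\frac{\sqrt{L_{ij}x\,L_{ji}y}}{L_{ij}x+L_{ji}y}\,\Pi_{ix}\Pi_{jy},\qquad M=\sum_{x,y}g_{ij}(x,y)\operatorname{tr}\Pi_{ix}\Pi_{jy}.$$

The summands of $Z$ are orthogonal in the Hilbert–Schmidt sense, so

$$M=\operatorname{tr}XZY=\|XZ\|_2^2+\|ZY\|_2^2 .$$

By the Cauchy–Schwarz inequality,

$$2|\operatorname{tr}XZYT_{ij}|\le\operatorname{tr}X^2T_{ij}+\|ZY\|_2^2,\qquad2|\operatorname{tr}XZYT_{ji}|\le\operatorname{tr}Y^2T_{ji}+\|XZ\|_2^2 .$$

It follows that

$$\operatorname{tr}X^2T_{ij}+\operatorname{tr}Y^2T_{ji}\ge M-2\,|\operatorname{tr}XZY(1-T_{ij}-T_{ji})|. \tag{11}$$

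For large $k$ the sets $\Omega_{ij}$ and $\Omega_{ji}$ are disjoint. Write $1-T_{ij}-T_{ji}=T'+T''$, where $T'$ collects the remaining outcomes with $p_i\le p_j$ and $T''$ collects the others.

An outcome counted in $T'$ has $p_i\le\overline b(p)$. It also has $\theta_{ij}p_j\le\overline b(p)$. This is clear if $p_j$ is not a maximal entry, and otherwise it follows from $m\notin\Omega_{ij}$. Hence

$$\operatorname{tr}X^2T'\le Ce,\qquad\operatorname{tr}Y^2T'\le Ce/\theta_{ij}.$$

Split the singular value decomposition of each $\Pi_{ix}\Pi_{jy}$ into the terms whose squared singular value is at most $e^{-(\kappa_{ij}-\varepsilon)k}$ and the rest. This gives $Z=Z_1+Z_2$ with $\|Z_1\|\le\mathrm{poly}(k)e^{-(\kappa_{ij}-\varepsilon)k/2}$. By Lemma 3.2 b), $\|XZ_2\|_2^2$ and $\|Z_2Y\|_2^2$ are negligible. Therefore

$$\begin{aligned}|\operatorname{tr}XZYT'|&\le\|Z_1\|\,(\operatorname{tr}X^2T'\cdot\operatorname{tr}Y^2T')^{1/2}+(\operatorname{tr}X^2T')^{1/2}\|Z_2Y\|_2\\&\le\mathrm{poly}(k)\exp(-\varepsilon k)\,e+C\sqrt e\,\|Z_2Y\|_2 ,\end{aligned}$$

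which is negligible by (9). The term with $T''$ is symmetric.

Now (10), (11) and Proposition 4.1 d) give the lower bound in (6), with $\kappa_{ij}-3\varepsilon$ in place of $\kappa_{ij}$, uniformly in the measurement. Finally let $\varepsilon\to0$. *q.e.d.*

For Holevo's quantity we need the admissible function

$$\ell(x,y)=\int_0^\infty\frac{xy\;ds}{(x+s)(y+s)}=\frac{xy\log(x/y)}{x-y}.$$

**Theorem 5.2** *For $\mathcal E$ and $\lambda$ as in Theorem 5.1 we have, up to a negligible error,*

$$H_\chi(\mathcal E^k,\lambda)=\sum_{\{i,j\}\in\mathcal C}M^{ij}_k(h_{ij})+\sum_{\{i,j\}\in\mathcal N}M^{ij}_k(\ell).$$

Proof: Fannes' inequality states that $|S(A)-S(A')|\le\epsilon\log(d^k/\epsilon)$ if $0\le A,A'\le1$ and $\epsilon=\|A-A'\|_1\le1/3$. So we may replace each $A_i$ by $B_i$.

For numbers $u_\alpha\ge0$ let $D=\bigoplus u_\alpha$ on $\mathcal K$ and $\Gamma=D^{1/2}(1+K)D^{1/2}$. The operator $\Gamma$ has the same nonzero eigenvalues as $\sum u_\alpha\Pi_\alpha$, and the same trace as $D$. As $R\to\infty$ we have $\int_0^R\log(1+x/s)\,ds=x\log R+x-x\log x+o(1)$. Hence

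$$\Lambda(u):=S(D)-S\Big(\sum u_\alpha\Pi_\alpha\Big)=-\int_0^\infty\log\det(1+X_s)\,ds,$$

where $X_s=\big(\frac D{D+s}\big)^{1/2}K\big(\frac D{D+s}\big)^{1/2}$. Since $\operatorname{tr}X_s=0$ and $\|X_s\|\le\|K\|$, we have $-\log\det(1+X_s)=(\frac12+O(\|K\|))\operatorname{tr}X_s^2$. Integration gives

$$\Lambda(u)=(1+O(\|K\|))\sum_{\alpha<\alpha'}\ell(u_\alpha,u_{\alpha'})\operatorname{tr}\Pi_\alpha\Pi_{\alpha'},$$

where $\ell=0$ if an argument vanishes. On the other hand

$$\sum_iS(B_i)-S\Big(\sum_iB_i\Big)=\sum_\alpha\overline h(w_\alpha)\dim V_\alpha+\Lambda\big((|w_\alpha|)_\alpha\big)-\sum_i\Lambda\big((w_\alpha(i))_\alpha\big).$$

Only shared cells contribute to the first term. The function $\ell$ is monotone, so by Proposition 4.1 c) the unlinked pairs contribute negligibly to each $\Lambda$. Linked pairs contribute only to $\Lambda((|w_\alpha|)_\alpha)$. The assertion follows from Proposition 4.1 d). *q.e.d.*

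For a nonlattice worst pair the integrals in Lemma 3.1 are classical. Its contribution is $\lambda_i^t\lambda_j^{1-t}q^k/\sqrt{2\pi v_{ij}k}$ times the following factor.

| | commuting pair | noncommuting pair |
|---|---|---|
| $H_b$ | $\dfrac1{t(1-t)}$ | $\dfrac\pi{\sin\pi t}$ |
| $H_\chi$ | $\dfrac\pi{t(1-t)\sin\pi t}$ | $\dfrac{\pi^2}{\sin^2\pi t}$ |
| $H_h$ | $\dfrac\pi{t(1-t)\sin\pi t}$ | $\dfrac{\pi\,\kappa_{ij}\,k}{\sin\pi t}$ |

We can now answer the question raised in [10] for our experiments.

**Corollary 5.3** *Let $\mathcal E$ consist of distinct positive definite density matrices on $\mathbb C^d$. Write $\Psi_k(\lambda)$ for the right side of (6) with $f=b$.*

*a) With the supremum taken over strictly positive priors, $\delta(\mathcal E^k)\sim2\sup_\lambda\Psi_k(\lambda)$. Moreover*

$$\log n-C_h(\mathcal E^k)\sim H_h(\mathcal E^k,\lambda_{unif}),\qquad\log n-C_\chi(\mathcal E^k)\sim H_\chi(\mathcal E^k,\lambda_{unif}).$$

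*b) Both $\delta(\mathcal E^k)$ and $\log n-C_\chi(\mathcal E^k)$ have the exact order $k^{-1/2}q^k$. The exact order of $\log n-C_h(\mathcal E^k)$ is $k^{-1/2}q^k$ if all worst pairs commute, and $k^{1/2}q^k$ otherwise.*

*c) Suppose that there is only one worst pair $\{i,j\}$ and that it is nonlattice. Put $c_0=2n\,t^t(1-t)^{1-t}$. Then*

$$\frac{\log n-C_\chi(\mathcal E^k)}{\delta(\mathcal E^k)}\to\frac\pi{c_0\sin\pi t},\qquad\frac{\log n-C_h(\mathcal E^k)}{\delta(\mathcal E^k)}\sim\begin{cases}\dfrac\pi{c_0\sin\pi t}&\text{if }\rho_i\rho_j=\rho_j\rho_i,\\[2ex]\dfrac{\kappa_{ij}\,k}{c_0}&\text{otherwise.}\end{cases}$$

Proof: As functions of $\lambda\in\mathbb R^n_+$, the quantities $H_f$, $H_\chi$ and $\Psi_k$ are nonnegative, homogeneous and concave. For $H_\chi$ this is the concavity of conditional entropy. Hence they are monotone.

a) The logarithms of $H_b$ and $\Psi_k$ are therefore 1-Lipschitz functions of $(\log\lambda_i)$ for the maximum norm. So $H_b/\Psi_k\to1$ uniformly on compact sets of strictly positive priors. Replacing $\lambda$ by $(\lambda+\varepsilon\sum e_i)/(1+n\varepsilon)$ reduces either function by at most the factor $1+n\varepsilon$. This proves the statement on $\delta$.

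Let $H$ denote $H_h$ or $H_\chi$. The corresponding gap is

$$\inf_\lambda\,\big(\log n-h(\lambda)+H(\mathcal E^k,\lambda)\big)\le H(\mathcal E^k,\lambda_{unif})\to0 .$$

For large $k$ only priors with $\min\lambda_i\ge(1-\varepsilon)/n$ matter in the infimum. For these, $H(\mathcal E^k,\lambda)\ge(1-\varepsilon)H(\mathcal E^k,\lambda_{unif})$.

b) By monotonicity, $\delta(\mathcal E^k)$ lies between $2$ and $2n$ times $H_b(\mathcal E^k,\lambda_{unif})$. Now use a), the two theorems and Lemmas 3.1 and 3.2 c).

c) The argument for $\delta$ in a) also applies when $\Psi_k$ is replaced by the expression from the table. The supremum of $\lambda_i^t\lambda_j^{1-t}$ is $t^t(1-t)^{1-t}$, and its value at $\lambda_{unif}$ is $1/n$. *q.e.d.*

**Remark 5.4** Suppose that no worst pair commutes. In Example 2.5 the asymptotic Bayes regret then depends only on the numbers $R(i,a_j)$. Further actions, such as abstaining at a fixed positive cost, gain nothing to first order. For a commuting pair they reduce the constant as soon as they lower $f$ somewhere on the corresponding edge, at least in the nonlattice case.

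**Remark 5.5** A measurement with only $n$ outcomes, such as the one minimizing the error probability, is never asymptotically optimal for the equivocation. Let its Bayes error $e_k$ tend to 0. Then its outcomes have probabilities bounded away from 0, so its equivocation is at least $e_k\log(c/e_k)$. Since $e_k\ge H_b(\mathcal E^k,\lambda)$, this is at least $(-\log q-o(1))\,k\,H_b(\mathcal E^k,\lambda)$. By Theorem 5.1 the optimum is at most $(\kappa+o(1))\,k\,H_b(\mathcal E^k,\lambda)$, where $\kappa$ is the largest $\kappa_{ij}$ of a worst pair. By Lemma 3.2 c), $\kappa<-\log q$.

**Example.** Let

$$\rho_1=\begin{pmatrix}0.9&0\\0&0.1\end{pmatrix},\qquad\rho_2=\begin{pmatrix}0.5&0.4\\0.4&0.5\end{pmatrix}.$$

A unitary exchanges the two states, so $t=\frac12$ and $\delta(\mathcal E^k)=2H_b(\mathcal E^k,\lambda_{unif})$. Here $q=0.8$. The matrix $\omega$ has diagonal $(\frac34,\frac14)$ and eigenvalues $(4\pm\sqrt7)/8$, which gives $\kappa_{12}\approx0.0232$. By Theorem 5.1 and Corollary 5.3 a),

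$$\log2-C_h(\mathcal E^k)\sim\tfrac12\,\kappa_{12}\,k\;\delta(\mathcal E^k).$$

Since $-\log q\approx0.2231$, every two-outcome measurement asymptotically leaves more than nine times the least possible equivocation.

Positive definiteness was used to place $t_{ij}$ inside $(0,1)$ with $v_{ij}>0$, and finite dimension to keep the number of cells polynomial. Singular states and infinite dimensions are not covered here.
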